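# Holding Jobs Back

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the *e*–Approximation Theorem for One Machine with Release Dates and Precedence Constraints

**Abstract.** Schulz and Skutella showed that the total weighted completion time of a nonpreemptive one-machine schedule with release dates and precedence constraints can be approximated within a factor of $e$. Their proof, like Skutella's later and shorter proof of the factor $2.542$, builds a preemptive schedule and then sequences the jobs by random $\alpha$–points.

We show that neither step is needed. It suffices to list the jobs by their completion times in a linear program of polynomial size, to hold each job back in proportion to the largest processing time up to its position in the list, and to schedule greedily. One short argument shows that this deterministic polynomial-time algorithm has performance guarantee $8/3<e$. Three more lines and another parameter value give $25/11<2.273$.

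The same rounding shows that the time-indexed LP of Schulz and Skutella is an $8/3$–relaxation, provided that release dates have been tightened so that $r_j+p_j\leqslant r_k$ whenever job $j$ must precede job $k$.

## 1 Introduction

This paper gives a simple proof of the main theorem of Schulz and Skutella [SS97, Theorem 7], namely that the problem $1|\,r_j,\mathit{prec}\,|\sum w_jC_j$ admits an $e$–approximation algorithm. Their algorithm is randomized and pseudo-polynomial, and its polynomial-time version has guarantee $e+\varepsilon$. We use a different algorithm, which is deterministic, runs in polynomial time, and has guarantee $8/3<e$ on every instance. The only outside result we need is that linear programs can be solved in polynomial time.

The model is as follows. One machine has to process a set $J$ of $n$ jobs, one at a time and without interruption. Job $j$ has an integral processing time $p_j>0$, an integral release date $r_j\geqslant 0$ before which it cannot start, and a weight $w_j\geqslant 0$. A partial order $\prec$ is given, and $j\prec k$ means that $k$ may start only when $j$ is finished. The objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. We assume that $j\prec k$ implies $r_j\leqslant r_k$. This is no restriction, since raising $r_k$ to the largest release date of a predecessor excludes no feasible schedule. For nonempty $S\subseteq J$ we write
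$$p(S)=\sum_{i\in S}p_i\qquad\text{and}\qquad r(S)=\min_{i\in S}r_i .$$

Schulz [Sch96] obtained the guarantee $3$ by processing the jobs strictly in order of their LP completion times; see also [HSSW97]. To reach $e$, Schulz and Skutella slow down a fractional schedule by a random factor and then apply the random $\alpha$–point conversion of Chekuri, Motwani, Natarajan, and Stein [CMNS01]. The simplest earlier proof of a guarantee of at most $e$ that we know is due to Skutella [Sku16], and it gives $\sqrt e/(\sqrt e-1)<2.542$. It solves an LP with exponentially many constraints by means of submodular function minimization, analyzes a preemptive schedule on a machine of double speed, and then analyzes the $\alpha$–point order of that schedule. Finally it integrates against an exponential density and derandomizes. The best guarantee we know of is the $2+\varepsilon$ of Sitters and Yang [SY18], who decompose the instance and enumerate guesses about a near-optimal schedule for each part. We do not improve on their ratio.

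Our proof involves one LP and one schedule, and it uses no preemption, randomness, or guessing. Its closest ancestor is an observation in [SY18, Lemma 4 and Theorem 1]: greedy list scheduling in LP order is a $2$–approximation if $p_j\leqslant r_j$ for all jobs. We borrow their argument, which examines the job that precedes a busy period. Delaying a job in proportion to its *own* length is also a known device, used in [SY18] and earlier in on-line scheduling [HV96, MS04]. Our contribution is to delay each job in proportion to the *largest length up to its position in the list*. These delays are nondecreasing along the list. Hence a job can be overtaken only if it has not yet been released, and this is exactly the situation in which the LP gives a stronger bound.

In Sect. 2 we describe and analyze the scheduling rule. In Sect. 3 we supply the list from an LP, which completes the proof, and then sharpen the constant. Sect. 4, which is not needed for the main theorem, applies the rule to the time-indexed LP of [SS97]. The result of [SS97] on unrelated parallel machines is not considered here.

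## 2 Holding Jobs Back

Throughout this section the jobs are numbered $1,\dots,n$ so that $j\prec k$ implies $j<k$. We set
$$P_j=p_1+\dots+p_j\qquad\text{and}\qquad q_j=\max\{p_1,\dots,p_j\}.$$

> **Algorithm HOLD–BACK**
>
> **Input:** the numbered jobs and a parameter $0<\theta\leqslant 1$.
>
> **Output:** a nonpreemptive schedule.
>
> **hold:** Call job $j$ *ready* from time $\max\{r_j,\theta q_j\}$ on.
>
> **schedule:** Whenever the machine is free and some unstarted job is ready, start the one with the smallest number and run it to completion.

The schedule obeys the release dates. If $j\prec k$, then $r_j\leqslant r_k$ and $q_j\leqslant q_k$, so $j$ is ready whenever $k$ is. As $j<k$, job $j$ is started first. The schedule is therefore feasible.

We compare its completion times $C_j$ with numbers $d_1,\dots,d_n$, which will later come from an LP. We call these numbers *targets* if, for every $j$,
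$$q_j\leqslant d_j, \tag{1}$$
$$p(S)\leqslant 2\bigl(d_j-r(S)\bigr)\quad\text{for all nonempty } S\subseteq\{1,\dots,j\}. \tag{2}$$

**Lemma 1.** *Let $d_1,\dots,d_n$ be targets, let $0<\theta\leqslant1$, and put $\rho=1+1/\theta$. In the schedule of* HOLD–BACK*, every job $j$ satisfies*
$$C_j\leqslant\max\{\theta q_j+P_j,\ \rho\, d_j\}.$$

*Proof.* Let $t$ be the earliest time such that the machine is busy with jobs from $\{1,\dots,j\}$ throughout $(t,C_j]$. Let $S$ be the set of jobs processed in this interval, so that $C_j=t+p(S)$. If $t\leqslant\theta q_j$, then $C_j\leqslant\theta q_j+P_j$.

Now let $t>\theta q_j$. We claim that there is a time $s$ with
$$t\leqslant\rho s\qquad\text{and}\qquad r(S)\geqslant s .$$
By the choice of $t$, there are two cases.

- *The machine is idle just before $t$.* Take $s=t$. Since $\theta q_i\leqslant\theta q_j<t$, a job $i\in S$ with $r_i<t$ would have been ready before $t$, and the machine would not have been idle.
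- *A job $k>j$ completes at $t$.* Let $s$ be its starting time, so that $s\geqslant\theta q_k$. Then $t=s+p_k\leqslant s+s/\theta=\rho s$. Since $\theta q_i\leqslant\theta q_k\leqslant s$, a job $i\in S$ with $r_i\leqslant s$ would have been ready at time $s$, and $k$ would not have been chosen.

This proves the claim. By (2) we have $0<p(S)\leqslant2(d_j-s)$. As $2\leqslant\rho$, it follows that
$$C_j=t+p(S)\leqslant\rho s+\rho\,(d_j-s)=\rho\,d_j. \qquad\square$$

By (1) and (2), $q_j\leqslant d_j$ and $P_j\leqslant 2d_j$. For $\theta=2/3$, the two terms in Lemma 1 are thus at most $\frac83d_j$ and $\frac52d_j$.

**Corollary 2.** *If $d_1,\dots,d_n$ are targets, then* HOLD–BACK *with $\theta=2/3$ completes every job $j$ by time $\frac83d_j$.*

## 3 An 8/3–Approximation Algorithm and a Sharper Bound

It remains to find a numbering and targets for which $\sum_jw_jd_j$ is at most the optimum. We use an LP with linear ordering variables in the style of Potts [Pot80]. The variable $d_j$ stands for the completion time of $j$, and $x_{ij}$ indicates that $i$ is processed before $j$.

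$$
\begin{aligned}
\text{minimize}\quad&\sum_{j\in J}w_jd_j\\
(LP)\qquad\text{subject to}\quad& x_{ij}+x_{ji}=1,\quad x_{ij}\geqslant0&&\text{for all } i\neq j &&(3)\\
&d_j\geqslant r_h+p_j+\sum_{i\neq j:\ r_i\geqslant r_h}p_i\,x_{ij}&&\text{for all } h,j\text{ with } r_h\leqslant r_j&&(4)\\
&d_k\geqslant d_j+p_k&&\text{for all } j\prec k&&(5)
\end{aligned}
$$

Every feasible schedule gives a solution of $(LP)$ with the same objective value. For (4), note that $j$ and all jobs $i$ with $r_i\geqslant r_h$ that are processed before $j$ must run between $r_h$ and the completion of $j$. The optimum of $(LP)$ is therefore a lower bound on the cost of every feasible schedule.

The next lemma is standard. Inequalities of this form go back to Queyranne [Que93] and, with release dates, to Goemans [Goe96]. For their derivation from ordering variables, see [Sch96, HSSW97]. We include the short proof.

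**Lemma 3.** *Take a feasible solution of $(LP)$ and number the jobs so that $d_1\leqslant\dots\leqslant d_n$. Then, for every $j$ and every nonempty $S\subseteq\{1,\dots,j\}$,*
$$p(S)^2+\sum_{i\in S}p_i^2\leqslant2\,p(S)\bigl(d_j-r(S)\bigr). \tag{6}$$
*In particular, $d_1,\dots,d_n$ are targets.*

*Proof.* For $k\in S$, constraint (4) with $r_h=r(S)$ gives
$$d_j-r(S)\geqslant d_k-r(S)\geqslant p_k+\sum_{i\in S\setminus\{k\}}p_i\,x_{ik}.$$
Multiply by $2p_k$ and sum over $k\in S$. By (3), each unordered pair $\{i,k\}\subseteq S$ contributes $2p_ip_k$. The right-hand sides therefore add up to $p(S)^2+\sum_{i\in S}p_i^2$, which proves (6). Taking $S=\{i\}$ for each $i\leqslant j$ gives (1), and dropping the sum of squares gives (2). $\square$

> **Algorithm LP–HOLD–BACK**
>
> **Input:** an instance of $1|\,r_j,\mathit{prec}\,|\sum w_jC_j$ and a parameter $0<\theta\leqslant1$.
>
> **Output:** a feasible schedule.
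>
> 1) Solve $(LP)$.
> 2) Number the jobs so that $d_1\leqslant\dots\leqslant d_n$.
> 3) Run HOLD–BACK with parameter $\theta$.

**Theorem 4.** *With $\theta=2/3$,* LP–HOLD–BACK *is a deterministic polynomial-time $8/3$–approximation algorithm for $1|\,r_j,\mathit{prec}\,|\sum w_jC_j$. In particular, it is an $e$–approximation algorithm.*

*Proof.* The program $(LP)$ has $O(n^2)$ variables and constraints, so the running time is polynomial. By (5), $j\prec k$ implies $d_j<d_k$ and hence $j<k$, as Sect. 2 requires. Lemma 3 and Corollary 2 give $\sum_jw_jC_j\leqslant\frac83\sum_jw_jd_j$, and $\sum_jw_jd_j$ is at most the optimum. $\square$

This completes the proof of the main theorem. So far we have bounded $q_j$ and $P_j$ separately. Inequality (6) shows that they cannot both be large, which improves the constant.

**Theorem 5.** *For every $0<\theta\leqslant1$, the schedule of* LP–HOLD–BACK *satisfies*
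$$C_j\leqslant\Bigl(1+\max\bigl\{\sqrt{1+\theta^2},\ 1/\theta\bigr\}\Bigr)\,d_j\qquad\text{for all } j\in J.$$
*Hence the performance guarantee is $1+\sqrt2$ for $\theta=1$, and $25/11<2.273$ for $\theta=11/14$. The same factors bound the ratio of the optimum to the value of $(LP)$.*

*Proof.* For $S=\{1,\dots,j\}$, inequality (6) gives $P_j^2+q_j^2\leqslant2P_jd_j$, that is, $q_j^2+(P_j-d_j)^2\leqslant d_j^2$. By the Cauchy–Schwarz inequality,
$$\theta q_j+(P_j-d_j)\leqslant\sqrt{1+\theta^2}\;d_j .$$
Lemma 1 now yields the bound. For $\theta=11/14$ we have $\sqrt{1+\theta^2}=\sqrt{317}/14<14/11$, because $317\cdot11^2=38357<38416=14^4$. $\square$

## 4 Rounding the Time-Indexed LP

Schulz and Skutella also deduce that their time-indexed LP, which extends one of Dyer and Wolsey [DW90], is an $e$–relaxation. In that LP, $y_{jt}\geqslant0$ is the amount of job $j$ processed in the period $(t,t+1]$, for $t=0,\dots,T$ and a sufficiently large horizon $T$. Write $Y_j(t)=\frac1{p_j}\sum_{\ell\leqslant t}y_{j\ell}$. The constraints are
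$$Y_j(T)=1,\qquad y_{jt}=0\ \text{ for } t<r_j,\qquad\sum_{j\in J}y_{jt}\leqslant1,\qquad Y_j(t)\geqslant Y_k(t)\ \text{ for } j\prec k .$$
The objective is to minimize $\sum_jw_jC_j^{LP}$, where
$$C_j^{LP}=M_j+\frac{p_j}2\qquad\text{and}\qquad M_j=\frac1{p_j}\sum_{t=0}^Ty_{jt}\bigl(t+\tfrac12\bigr).$$

Call the release dates *tight* if $j\prec k$ implies $r_j+p_j\leqslant r_k$. One pass through the jobs in topological order makes them tight without changing the set of feasible schedules. It may raise the value of the LP, however, so the next theorem is a statement about the LP of the tightened instance. We do not reprove the bound $e$ for the LP with untightened release dates.

**Theorem 6.** *Suppose that the release dates are tight. For every feasible solution $y$ of the time-indexed LP, there is a numbering of the jobs for which* HOLD–BACK *with $\theta=2/3$ gives a feasible schedule with $C_j\leqslant\frac83C_j^{LP}$ for all $j\in J$.*

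*Proof.* For nonempty $S\subseteq J$, consider the step function with value $\sum_{i\in S}y_{it}$ on $(t,t+1]$. It takes values in $[0,1]$, vanishes up to time $r(S)$, and has integral $p(S)$. Its first moment is $\sum_{i\in S}p_iM_i$. This is at least the first moment of the indicator function of $(r(S),r(S)+p(S)]$, so we obtain the inequality of Goemans [Goe96]:
$$\sum_{i\in S}p_iM_i\geqslant p(S)\Bigl(r(S)+\frac{p(S)}2\Bigr). \tag{7}$$

Put $d_j=\max\{M_j,\ r_j+p_j\}$. By (7) with $S=\{j\}$, we have $d_j\leqslant C_j^{LP}$. Since $M_j=\frac12+\sum_{t=0}^T(1-Y_j(t))$, the relation $j\prec k$ implies $M_j\leqslant M_k$. By tightness it also implies $r_j+p_j\leqslant r_k+p_k$, and hence $d_j\leqslant d_k$.

Number the jobs by nondecreasing $d_j$, breaking ties consistently with $\prec$. For $i\leqslant j$ we then have $p_i\leqslant d_j$ and $M_i\leqslant d_j$. The first inequality is (1), and the second turns (7) into (2). Corollary 2 completes the proof. $\square$
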